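# Tight Limits on Removing Silent Steps and Inclusive Choices from Process Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Silent steps make process models harder to read and to analyse, and inclusive choices make their translations to Petri nets larger. The language-preserving reduction rules of Leemans remove many silent steps from process trees, but not all. In this paper, we determine what it costs any method to go further. We construct a fully reduced tree with 19n+5 nodes, no duplicate activities and a *single* silent step, such that every language-equivalent tree without silent steps has at least 2ⁿ leaves. For a loop-free tree with n silent steps, we obtain an exact trade-off: keeping at most m of them requires 2ⁿ⁻ᵐ copies of one activity. Finally, we show that removing the inclusive choices from a tree with s nodes takes Θ(s^{log₂3}) nodes in the worst case. The bounds are unconditional, and we match each with a construction.

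## 1 Introduction

Organisations use process models to document their work and to check recorded behaviour against it. Many discovery techniques return these models as *process trees*, which describe block-structured workflow nets. Such trees often contain *silent steps* (τ leaves), which correspond to no activity, yet have to be read by analysts and explored by algorithms.

Leemans [1] studies a set of rules, first defined in [2], that simplify process trees without changing their language. Half of these rules remove τ leaves or move them towards the root, and some enlarge the tree to do so. He also points out that the inclusive choice operator ∨ is expensive in Petri nets, and suggests extending the rules to trees with duplicate activities.

With duplicate activities, neither construct is needed. Every tree that cannot produce the empty trace has an equivalent tree without τ, and every tree has an equivalent tree without ∨. One might therefore hope for stronger rules that remove these constructs at a modest cost in size.

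In this paper, we determine that cost. Our lower bounds apply to all equivalent trees, however they are found. The hard instances are already reduced, and lie in the class C for which completeness of the rules is stated in [1]. In particular, *this paper contributes*:

- A tree in which removing one τ leaf takes exponentially many nodes (Theorem 1);
- A loop-free tree in which every removed τ leaf doubles the number of copies of an activity (Theorem 2);
- An Ω(s^{log₂3}) lower bound for removing ∨ from trees with s nodes (Theorem 3);
- Matching upper bounds, which also show that a single τ can be exponentially expensive only if the tree has both loops and inclusive choices (Section 6).

We discuss related work in Section 2, fix notation in Section 3 and define the trees in Section 4. Section 5 explains their design and proves the lower bounds. Section 6 evaluates their tightness, and Section 7 concludes.

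## 2 Related Work

Reduction rules that target silent steps have been given for Petri nets [3] and for process trees [1,2]. These works identify silent steps that can be removed cheaply. To the best of our knowledge, no lower bound has been published on the cost of removing the remaining ones from a process tree.

The closest results concern regular expressions, where τ corresponds to ε. Ziadi [4] removes the empty word from the *language* of an expression at a small cost, while ε may still occur inside the result. Gruber and Gulan [5] study how well normal forms simplify expressions. An expression of size s has an ε-free automaton with O(s log²s) transitions [6], which is optimal [7]. In all these settings, the cost of removing ε is polynomial. We show that concurrency makes it exponential.

Removing the shuffle operator from a regular expression has a doubly exponential cost [8,9]. Those bounds deny concurrency to the target expression, whereas our target trees may use it freely. Favre and Völzer [10] study when inclusive joins in unstructured workflow graphs can be replaced by other gateways. In our setting, replacement is always possible, and the cost comes from staying block-structured.

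We borrow three general ideas. Theorem 1 is a fooling-set argument [11], applied to leaves instead of automaton states. Theorem 3 weighs traces by a probability distribution, in the spirit of fractional covers [12]. The polynomial bounds for τ use the balancing technique of Spira and Brent [13,14].

## 3 Preliminaries

A *trace* is a sequence of activities, whose occurrences are called *events*. The empty trace is ε. We use the process trees of [1]. A leaf is an activity a, with language {a}, or τ, with language {ε}. Any other node combines the languages L(M₁), …, L(Mₘ) of its m ≥ 1 children:

- × takes their union;
- → concatenates them in the given order;
- ↔ concatenates them in any order;
- ∧ shuffles them;
- ∨ shuffles any non-empty subset of them;
- ↺, for m ≥ 2, gives L(M₁)·((L(M₂) ∪ … ∪ L(Mₘ))·L(M₁))\*. Here, M₁ is the *body* and the other children are *redo* children.

We identify a node with its subtree. We write |M| for the number of nodes of M, and ‖M‖ for its number of activity leaves. Trees are *equivalent* if they have the same language. No tree has an empty language. A tree is *τ-free* if it has no τ leaf, and *skippable* if its language contains ε. A skippable tree contains a τ leaf. A tree is *reduced* if no rule of [1] applies to it.

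An *execution* of an activity leaf produces one event, and an execution of τ produces none. An execution of an operator node consists of the executions of children that the operator prescribes. It produces their concatenation or, for ∧ and ∨, a shuffle of them. Thus, within an execution that produces w, each execution of a node produces a subsequence of w.

**Lemma 1 (Replacement).** *Let an execution of T produce w, and within it let an execution of a node S produce z ≠ ε. Let z′ ∈ L(S). Delete the events of z from w, and insert z′ contiguously at the position of any one deleted event. The result is in L(T).*

*Proof.* We go up from S to the root. At each step, one child execution loses the events of z and gains z′ at the position of one of its own events. Making the same change in a concatenation or shuffle of the old child traces gives a concatenation or shuffle of the new ones. ∎

**Lemma 2 (Invariants).** *Give each activity an integer weight. If all traces of T have the same total weight, then for each node S of T, all traces of S have the same total weight.*

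*Proof.* Take distinct z, z′ ∈ L(S), say with z ≠ ε. As no language is empty, some execution of T contains an execution of S that produces z. Replacing z by z′ gives another trace of T, so z and z′ have the same weight. ∎

## 4 Hard Families of Process Trees

In this section, we define the trees that we analyse. Let n ≥ 1. We use activities x and e. For each *level* 1 ≤ i ≤ n, we also use activities pᵢ, qᵢ, rᵢ, cᵢ and dᵢ. Each such level activity a has a fresh *partner* activity a′, and [a] abbreviates →(a, a′).

**Definition 1 (One τ).** Let Mₙ = →(Xₙ, e), where

$$X_0=\times(\tau,x),\qquad X_i=\vee\Big([p_i],\ \circlearrowleft\big(\vee([q_i],[c_i],\circlearrowleft(X_{i-1},[d_i])),\ [r_i]\big)\Big).$$

**Definition 2 (No Loops).** Let Nₙ = →(Yₙ, e), where

$$Y_0=x,\qquad Y_i=\vee\Big([p_i],\ \rightarrow\big(\times(\tau,[r_i]),\ \vee([q_i],[c_i],\rightarrow(d_i,d_i',Y_{i-1}))\big)\Big).$$

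Let Kₙ be obtained from Nₙ by replacing each ∨ by ∧, each [pᵢ] by ×(τ, [pᵢ]) and each [qᵢ] by ×(τ, [qᵢ]).

**Definition 3 (Test Traces).** For I ⊆ {1, …, n}, let $w_I=w^n e$, where $w^0=x$ and

$$w^i=\begin{cases}p_i\,r_i\,r_i'\,q_i\,c_i\,d_i\,d_i'\ w^{i-1}\ c_i'\,q_i'\,p_i' & \text{if } i\in I,\\ c_i\,d_i\,d_i'\ w^{i-1}\ c_i' & \text{otherwise.}\end{cases}$$

**Definition 4 (Nested ∨).** The tree O₀ is a single activity, called its *head*. The tree Oₕ₊₁ is →(g, ∨(O¹, O²)), where O¹ and O² are copies of Oₕ over disjoint alphabets, and the head g is a fresh activity.

The sizes are |Mₙ| = 19n+5, |Nₙ| = 20n+3, |Kₙ| = 24n+3 and |Oₕ| = 2ʰ⁺²−3. These trees have 1, n, 3n and 0 τ leaves, respectively.

## 5 Motivation & Analysis

We first explain the design of the trees. Second, we prove the lower bounds.

### 5.1 Motivation

*Expensive Skips (Definition 2).* The τ in →(×(τ, R), Z) can be removed by writing ×(Z, →(R, Z)), which copies Z. Usually there is a cheaper way. If the optional R always comes directly after an activity a, then ×(a, →(a, R)) copies only a.

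Our trees deny [rᵢ] such a neighbour, by placing it between two concurrent pairs, [pᵢ] and [qᵢ]. The pairs [cᵢ] and [dᵢ] keep the levels apart. We will show that every level then forces a copy of the innermost activity x.

*Sharing One τ (Definition 1).* If the body of a loop is skippable, then the loop may or may not start with its redo child. This gives an optional [rᵢ] without a new τ. The loop is itself skippable, and ∨ passes this property upwards while adding concurrency. Hence, the one τ at the bottom of Mₙ serves all n levels.

**Lemma 3.** *Every test trace is in L(Kₙ), and L(Kₙ) ⊆ L(Nₙ) ⊆ L(Mₙ).*

*Proof.* To produce $w_I$ in Kₙ, execute [pᵢ], [rᵢ] and [qᵢ] exactly for i ∈ I. The first inclusion holds because ∨ may omit [pᵢ] and [qᵢ]. For the second, every loop ↺(B, R) of Mₙ has a skippable body, so its language contains L(B) and L(R)·L(B). By induction, L(Yᵢ) ⊆ L(Xᵢ). ∎

*Asymmetric Choices (Definition 4).* In ∨(U, V), either child may be omitted, but not both. The tree ∧(U, ×(τ, V)) offers only one of these options, so a second copy of V is needed. Two subtrees become three, which suggests the exponent log₂3.

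*Relation to the Rules.* None of our trees has duplicate activities, a ↔ node, a node with one child, or a node with the same operator as its parent. Every τ sits in a node ×(τ, U), where U is not skippable, and this × node is neither a child of ∨ nor a redo child. No ∧ node has two skippable children. Hence, no rule of [1] applies. Furthermore, no loop has a ∧ body or a skippable redo child, so all these trees are in the class C of [1].

### 5.2 Analysis

*Traces of Mₙ.* We need only the following properties. Here, a ranges over pᵢ, qᵢ, rᵢ, cᵢ and dᵢ.

**Lemma 4.** *Each trace of Mₙ contains exactly one e, and contains a and a′ equally often. If it contains a exactly once, then a precedes a′, and the following activities are* forbidden for a*, that is, they do not occur between a and a′:*

1. *x, if a is rᵢ or dᵢ;*
2. *rᵢ, if a is qᵢ or cᵢ;*
3. *rₖ, dₖ and dₖ′ for all k > i, if a is pᵢ.*

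*Proof.* The counts and the order are immediate. In each of the three cases, the lowest common ancestor of [a] and the leaf of the forbidden activity is a ↺ node. Two executions of the same node never overlap, as they lie in different child executions of one execution of a loop above it. Hence, executions of different children of a ↺ node never overlap. ∎

*Sharing a Leaf.* Our proof strategy is to take an arbitrary tree T with L(T) ⊆ L(Mₙ), and to show that it needs a τ whenever two test traces get their x from the same leaf.

**Lemma 5.** *Let L(T) ⊆ L(Mₙ) and i ∈ I∖J. Suppose that executions of T produce $w_I$ and $w_J$, and that both use the same leaf for x. Consider the path from this leaf to the root. Then at least one of the following holds:*

- *(a) A ↺ node on the path has a skippable child.*
- *(b) A node on the path has a child S off the path, such that L(S) contains ε and rᵢrᵢ′, but not rₖrₖ′ for any k > i.*

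*Proof.* Call the executions $E_I$ and $E_J$, and let V₀, V₁, … be the path, starting at the leaf. In $E_I$, let uₜ be the trace produced by the execution of Vₜ that contains x. For t ≥ 1, *layer t* consists of the events of uₜ that are not in uₜ₋₁. If Vₜ is a × node, this layer is empty. There are two other kinds of layer.

- If Vₜ is a →, ↔ or ↺ node, the layer is *sequential*. Then uₜ is a concatenation of uₜ₋₁ and the traces of the other child executions, which we call *pieces*. Each piece lies entirely before or entirely after uₜ₋₁.
- If Vₜ is a ∧ or ∨ node, the layer is *concurrent*. Then every shuffle of the layer with uₜ₋₁ is in L(Vₜ). By Lemma 1, each such shuffle occurs in a trace of T with the same events as $w_I$, so it obeys the ordering constraints of Lemma 4.

In particular, we have:

(∗) If a and a′ are both in a concurrent layer t, then uₜ₋₁ contains no activity forbidden for a.

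Let δₐ(z) be the number of occurrences of a in z, minus that of a′. By Lemmas 2 and 4, δₐ takes a single value δₐ(S) on the language of each node S. The same holds for the number of occurrences of e.

**Step 1: the layers of pᵢ, qᵢ and rᵢ.** Let a ∈ {pᵢ, qᵢ, rᵢ}. Neither a nor a′ occurs in $w_J$, so δₐ is zero on every node that $E_J$ executes. This includes the path, all children of its → and ↔ nodes, and the bodies of its ↺ nodes. If such a loop has body B and a redo child R, then δₐ(B) = 2δₐ(B) + δₐ(R), so δₐ(R) = 0 too.

Hence, δₐ is zero on every uₜ and on every piece. So a and a′ are in the same layer and, if that layer is sequential, in the same piece.

As x lies between pᵢ and pᵢ′, and between qᵢ and qᵢ′, the layers of pᵢ and qᵢ are concurrent. As x is forbidden for rᵢ, the layer of rᵢ is sequential by (∗). From now on, t denotes the layer of rᵢ.

Since rᵢ is forbidden for qᵢ, (∗) shows that the layer of qᵢ is below t. The piece of rᵢ precedes x, and thus all of uₜ₋₁. As pᵢ precedes rᵢ, it is not in uₜ₋₁, so the layer of pᵢ is above t.

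**Step 2: the part of uₜ before uₜ₋₁ is exactly rᵢrᵢ′.** This part ends with rᵢrᵢ′, because the next event of $w_I$ is qᵢ, which is in uₜ₋₁. Towards a contradiction, suppose that it contains an earlier event f. Then f ≠ pᵢ, so i < n. Write d for dᵢ₊₁. In $w_I$, the events directly before rᵢ are d d′ pᵢ.

By (∗) for pᵢ, neither d nor d′ is in uₜ. So both lie strictly between the events f and x of uₜ, and both have layers above t. A piece cannot lie between two events of lower layers, so both layers are concurrent. Consider the higher of the two, or their common layer if they coincide.

- If this layer contains d′, move d′ and all later events of the layer to the end of the shuffle. This puts x between d and d′.
- Otherwise, move d and all later events of the layer to the end. This puts d′ before d.

Both cases contradict Lemma 4.

**Step 3: a child that is always executed.** Every piece contains rᵢ and rᵢ′ equally often. So one piece before uₜ₋₁ equals rᵢrᵢ′, and any other pieces before uₜ₋₁ are empty. Let S be the child of Vₜ that produced rᵢrᵢ′.

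Assume that (a) fails. Then S is off the path, and every execution of Vₜ executes S. For → and ↔, this is immediate. For ↺, no piece is empty, so exactly one piece precedes uₜ₋₁. Therefore, S is the body and Vₜ₋₁ is a redo child.

Furthermore, L(S) has no trace that contains rₖ or dₖ for some k > i and does not contain pᵢ. Indeed, substituting such a trace for rᵢrᵢ′ in $w_I$ would put a forbidden activity between the only pᵢ and pᵢ′. In particular, rₖrₖ′ ∉ L(S) for k > i.

**Step 4: this child is skippable.** In $E_J$, the execution of Vₜ that contains x includes an execution of S. Its trace z lies entirely on one side of x. Like rᵢrᵢ′, the trace z contains no e and has δₐ(z) = 0 for all a.

In $w_J$, each pₖ, qₖ and cₖ that occurs is separated from its partner by x. So z contains none of these activities or their partners. If z ≠ ε, it therefore contains rₖ or dₖ for some k, and k ≤ i by Step 3. As i ∉ J, this event lies between cᵢ and cᵢ′ in $w_J$. By Lemma 1, we may replace z by rᵢrᵢ′ at the position of this event. This puts rᵢ between the only cᵢ and cᵢ′, contradicting Lemma 4.

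Hence, z = ε and (b) holds. ∎

*One Silent Step.* Both alternatives of Lemma 5 require a τ leaf, which gives our main result.

**Theorem 1.** *A τ-free tree T with L(T) ⊆ L(Mₙ) has at least as many leaves labelled x as there are test traces in L(T). In particular, every τ-free tree equivalent to Mₙ, Nₙ or Kₙ has at least 2ⁿ leaves labelled x.*

*Proof.* Fix an execution for each test trace in L(T). As T has no skippable node, Lemma 5 shows that no two of them use the same leaf for x. The second statement follows from Lemma 3. ∎

As a practical consequence, giving up some behaviour does not help. A τ-free tree of polynomial size that adds no behaviour to Mₙ fits only an exponentially small fraction of the test traces.

The theorem also limits the strategy of pulling skips up. Suppose that Xₙ is rewritten to ×(τ, U), with U τ-free. Then ×(e, →(U, e)) is τ-free and equivalent to Mₙ, so U has at least 2ⁿ leaves.

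*Removing Some Silent Steps.* A set of rules might aim to remove only some of the τ leaves. For Nₙ, we can give the exact price.

**Theorem 2.** *Let 0 ≤ m ≤ n. Among the trees that are equivalent to Nₙ and have at most m τ leaves, the minimum number of leaves labelled x is exactly 2ⁿ⁻ᵐ.*

*Proof.* For the upper bound, rewrite →(×(τ, [rᵢ]), Z) to ×(Z, →([rᵢ], Z)) for i = 1, …, n−m, in this order. Each step removes one τ, copies no τ, and doubles the number of x leaves.

For the lower bound, let T be such a tree, and fix an execution for each test trace. Consider a leaf labelled x. Call level i *free* if this leaf is used for some $w_I$ and $w_J$ with i ∈ I∖J.

As L(T) is finite, the leaf has no ↺ ancestor. So Lemma 5(b) gives a skippable node Sᵢ for each free level i. For free levels i < k, the trace rₖrₖ′ is in L(Sₖ) but not in L(Sᵢ), so these nodes are distinct. They all hang off one path, so they are disjoint subtrees, and each contains a τ.

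Hence, at most m levels are free, and the leaf serves at most 2ᵐ of the 2ⁿ test traces. ∎

**Corollary 1.** *Consider any language-preserving transformation of process trees whose output has size polynomial in that of its input. For large n, its output on Mₙ contains a τ leaf, and its output on Nₙ contains at least n − O(log n) τ leaves.*

The rules of [1] leave 1 and n τ leaves on these inputs. Thus, no polynomial-size method removes more from Mₙ, and none removes more than logarithmically many from Nₙ.

*Inclusive Choice.* We now allow τ, but exclude ∨. An equivalent tree may spread the behaviour of one subtree of Oₕ over many partial copies. Our strategy is therefore to bound the size of a tree by the share of the behaviour that it covers.

We define a probability distribution μₕ on L(Oₕ). For h = 0, there is only one trace. For Oₕ₊₁, draw traces u of O¹ and v of O² independently according to μₕ, and return gu, gv or guv, each with probability 1/3.

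**Theorem 3.** *If T has no ∨ node and L(T) ⊆ L(Oₕ) ∪ {ε}, then ‖T‖ ≥ 3ʰ·μₕ(L(T)). In particular, every ∨-free tree equivalent to Oₕ has at least $3^h\ge |O_h|^{\log_2 3}/9$ activity leaves.*

*Proof.* We use induction on h, where h = 0 is immediate. Consider Oₕ₊₁. Let Σ₁ and Σ₂ be the alphabets of O¹ and O², and let g₁ and g₂ be their heads. No trace of T repeats an activity. Every non-empty trace contains g and at least one of g₁ and g₂. A trace with an activity of Σⱼ contains gⱼ.

As L(T) is finite, its loops contain no activities, and we replace them by τ. An execution now executes each node at most once. Call a Σ₁ leaf *solitary* if some execution of T uses it without producing g₂. Define solitary Σ₂ leaves symmetrically.

We claim that no execution uses both a solitary Σ₁ leaf ℓ₁ and a solitary Σ₂ leaf ℓ₂. Suppose otherwise. Then their lowest common ancestor is a →, ↔ or ∧ node, with distinct children U₁ and U₂ that contain ℓ₁ and ℓ₂. Let E₁ use ℓ₁ without producing g₂, and let E₂ use ℓ₂ without producing g₁. Both execute U₁ and U₂. Exchange their executions of U₁, turning E₁ into E₁′ and E₂ into E₂′.

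The execution E₂′ uses ℓ₁, so it produces g₁. This event does not come from E₂, so E₁ produces its only g₁ inside U₁. By symmetry, E₂ produces its only g₂ inside U₂. Therefore, E₁′ produces neither g₁ nor g₂. However, E₁′ and E₂′ together produce g twice, so each produces it once. This contradiction proves the claim.

Next, we derive four trees from T. For j ∈ {1, 2}, replace all activities outside Σⱼ by τ. From the result, obtain Aⱼ by deleting the non-solitary Σⱼ leaves, and Bⱼ by deleting the solitary ones. Deletion propagates upwards: a × node is deleted if all its children are, and any other node is deleted if one of its children is. If the root is deleted, we count the result as having no leaves and no traces.

Each of the four trees produces exactly the projections on Σⱼ of the executions of T that avoid the initially deleted leaves. So the induction hypothesis applies to each. Their activity leaves are disjoint sets of leaves of T.

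If gu ∈ L(T), then u ∈ L(A₁). If gv ∈ L(T), then v ∈ L(A₂). If guv ∈ L(T), then u ∈ L(B₁) or v ∈ L(B₂), by the claim. Hence,

$$3\,\mu_{h+1}(L(T))\le\sum_{j=1}^2\big(\mu_h(L(A_j))+\mu_h(L(B_j))\big)\le 3^{-h}\sum_{j=1}^2\big(\|A_j\|+\|B_j\|\big)\le 3^{-h}\|T\|.$$

This completes the induction. ∎

## 6 Evaluation

In this section, we evaluate the tightness of the lower bounds, by comparing them with constructions that work for all trees.

**Lemma 6.** *Let M have s nodes, including an activity leaf. Then L(M)∖{ε} is the language of a τ-free tree with:*

1. *$2^{O(s)}$ nodes, in general;*
2. *at most 2ᵏ copies of each activity leaf of M, if M has k τ leaves and no ↺;*
3. *$s^{O(1)}$ nodes, if M uses only the operators ×, → and ↺;*
4. *$s^{O(1)}$ nodes, if M has one τ leaf and no ∨.*

Parts 1 and 2 are proven in Appendix A, and parts 3 and 4 in Appendix B.

**Lemma 7.** *Every tree with s nodes has an equivalent ∨-free tree with $O(s^{\lambda})$ nodes, where λ = log₂3.*

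*Proof.* Make all ∨ nodes binary, which at most doubles the size. From the leaves up, replace ∨(U, V) by ×(∧(U, ×(τ, V)), V), where V is the child that was originally smaller.

For 0 ≤ b ≤ a, we have $a^\lambda+2b^\lambda\le(a+b)^\lambda$. Indeed, for fixed a+b, the left side is convex in b, and equality holds at b = 0 and b = a.

By induction, a subtree with m nodes is turned into one with at most $2m^\lambda$ nodes. For a ∨ node, we get at most $4+2(m-1)^\lambda$ nodes, which suffices as m ≥ 3. For any other node, we get at most $1+2(m-1)^\lambda$. ∎

*Results.* The table summarises the worst-case costs for input trees with s nodes.

| Input trees | Removed | Worst-case cost | Shown by |
|---|---|---|---|
| All operators, even with one τ | τ | $2^{\Theta(s)}$ nodes | Theorem 1, Lemma 6(1) |
| Only ×, →, ∧ | τ | $2^{\Theta(s)}$ nodes | Theorem 1, Lemma 6(1) |
| No ↺, k τ leaves | τ | exactly 2ᵏ copies of a leaf | Theorem 2, Lemma 6(2) |
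| Only ×, →, ↺ | τ | polynomial | Lemma 6(3) |
| No ∨, one τ | τ | polynomial | Lemma 6(4) |
| All operators | ∨ | $\Theta(s^{\log_2 3})$ nodes | Theorem 3, Lemma 7 |

In particular, the combination of ∨ and ↺ in Mₙ is necessary: if either is absent, a single τ can be removed at polynomial cost.

## 7 Conclusion

Reduction rules aim at models that are small and have few silent steps. We showed that for process trees these two aims conflict, even on reduced trees without duplicate activities. A single τ leaf can save exponentially many nodes, and in loop-free trees each τ leaf can save a factor of two. Inclusive choices are cheaper to remove, with a worst-case exponent of exactly log₂3.

Our bounds concern process trees, and do not restrict methods that return unstructured Petri nets. As future work, the base of the exponential for a single τ could be determined, as well as the exponents in parts 3 and 4 of Lemma 6. It would also be useful to know how often expensive silent steps occur in trees discovered from event logs.

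## A Function: τ-Free Tree for the Non-Empty Traces

For a tree M with an activity leaf, we define a τ-free tree ne(M) with language L(M)∖{ε}. Let ne(a) = a. For a node ⊕(M₁, …, Mₘ), let A be the set of indices of the children that have an activity leaf. Let B ⊆ A be the set of indices of the non-skippable children.

- If ⊕ is × or ∨, take ⊕(ne(Mⱼ) : j ∈ A).
- If ⊕ is →, ↔ or ∧, take the exclusive choice of ⊕(ne(Mⱼ) : j ∈ D) over all non-empty D with B ⊆ D ⊆ A, keeping the order of the children.

For ↺, first merge the redo children under one × node. For a τ-free tree U, let U⁺ = ↺(×(U, →(U, U)), U), which produces one or more repetitions of U. If only one child Z of the loop has activities, take ne(Z)⁺. Otherwise, let U = ne(body), W = ne(redo) and H = ↺(W⁺, U), and take:

| Skippable children | Result |
|---|---|
| neither | ↺(U, W) |
| redo only | ↺(U⁺, W) |
| body only | ×(U, H, →(U, H), →(H, U), →(U, H, U)) |
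| both | ×(U, W)⁺ |

In each case, the result allows exactly the patterns of non-empty child executions that the original node allows.

*Proof of Lemma 6(1).* A node with m children makes at most 4ᵐ copies of each child. Multiplying along a path, each leaf is copied at most 4ˢ times. After nodes with one child are contracted, the number of nodes is less than twice the number of leaves. ∎

The same count shows that a binary tree of depth d yields $2^{O(d)}$ nodes.

*Proof of Lemma 6(2).* Let ν be 1 if M is skippable, and 0 otherwise. We show by induction that each activity leaf is copied at most $2^{k-\nu}$ times. This is clear if M is an activity. Otherwise, consider a leaf in child j, and let kⱼ and νⱼ be the values for that child.

For × and ∨, the child is used once. We have kⱼ − νⱼ ≤ k − ν, because if ν > νⱼ, then another child contains a τ.

For →, ↔ and ∧, let b of the other children be skippable. Then child j is used at most 2ᵇ times. As k ≥ kⱼ + b and ν ≤ νⱼ, we get b + kⱼ − νⱼ ≤ k − ν. ∎

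## B Classes of Process Trees for Which τ Removal Is Polynomial

*Proof of Lemma 6(3).* It suffices to find an equivalent regular expression of depth O(log s). After eliminating ∅, and writing ε as τ and U\* as ↺(τ, U), Appendix A then gives a τ-free tree of polynomial size over ×, → and ↺.

Make M binary. A *context* is a tree in which one leaf is a hole. We describe a context by four expressions (α, β, γ, η), such that filling the hole with any language Z gives

$$\alpha\ \cup\ \beta Z(\gamma Z)^*\eta.$$

The bare hole has description (∅, ε, ∅, ε). A single operator, whose other child is U, is described as follows:

| Context | Description |
|---|---|
| ×(U, □) or ×(□, U) | (U, ε, ∅, ε) |
| →(U, □) | (∅, U, ∅, ε) |
| →(□, U) | (∅, ε, ∅, U) |
| ↺(□, U) | (∅, ε, U, ε) |
| ↺(U, □) | (U, U, U, U) |

Put a context with description (α₁, β₁, γ₁, η₁) into the hole of one with description (α, β, γ, η). Splitting traces at their visits to the inner hole gives the description

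$$\big(\alpha\cup\beta(\alpha_1\gamma)^*\alpha_1\eta,\quad \beta(\alpha_1\gamma)^*\beta_1,\quad \gamma_1\cup\eta_1\gamma(\alpha_1\gamma)^*\beta_1,\quad \eta_1(\gamma\alpha_1)^*\eta\big).$$

Thus, composing contexts and filling holes each add constant depth.

Let F(m) and G(m) be the depths needed for trees and for contexts with at most m leaves, not counting the hole. Both F(1) and G(0) are constant.

In a tree with m ≥ 2 leaves, take a lowest node with more than m/2 leaves. Its two children and the context above it each have at most m/2 leaves. In a context with m ≥ 1 leaves, take the lowest ancestor of the hole with more than m/2 leaves. The contexts above and below it each have at most m/2 leaves, and its other child has at most m. Hence,

$$F(m)\le\max\big(F(\lfloor m/2\rfloor),G(\lfloor m/2\rfloor)\big)+O(1),\qquad G(m)\le\max\big(F(m),G(\lfloor m/2\rfloor)\big)+O(1).$$

It follows that F(m) = O(log m). ∎

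*Proof of Lemma 6(4).* Contract all nodes with one child. The skippable nodes form a path from the only τ up to some node V. A skippable →, ↔ or ∧ node would need two τ leaves, so the operators on this path are × and ↺.

The subtrees hanging off this path are τ-free. Treat them as fresh activities, apply part 3 to V, and substitute them back. This is valid because they are not skippable and only ×, → and ↺ occur above them. We obtain a τ-free tree of polynomial size for L(V)∖{ε}, unless V is the τ leaf itself, in which case none is needed.

If V is the root, we are done. Otherwise, the parent of V is not skippable, and V is its only skippable child. One step of the construction in Appendix A turns this parent into an equivalent τ-free tree, with a constant-factor increase in size. The rest of M is already τ-free. ∎
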